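# A short proof of the semidefinite programming bound for entanglement-assisted codeword stabilized quantum codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lai, Tseng, and Yu bound the size of an entanglement-assisted codeword stabilized qubit code by a semidefinite program with four families of triple variables. Their main theorem says that every such code gives a feasible point. In this paper, we give a short, self-contained proof. We show that the four families may be taken equal in pairs, so that it suffices to count intersections of translates for two classical codes. This choice also closes a gap, since the point used in the original proof violates two of the constraints. When entanglement is present, three misprinted linear constraints must be corrected, and we show that each of them fails as printed.

## I. Introduction

A quantum code stores an $M$-dimensional system in $n$ qubits. Its minimum distance $d$ is the least number of qubits on which an undetectable error can act [1]. An entanglement-assisted (EA) code also uses $c$ entangled pairs shared by the sender and the receiver [2]. Codeword stabilized (CWS) codes [3] and their EA versions [4] include the stabilizer codes and many nonadditive codes.

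How large can $M$ be for given $n$, $d$, and $c$? Linear programming bounds rest on the MacWilliams identities of Shor and Laflamme [5] and the shadow inequalities of Rains [6]. Lai and Ashikhmin treated EA codes by means of split weight enumerators [7]. For classical codes, Schrijver obtained stronger bounds by applying semidefinite programming (SDP) to triples of codewords [8]. Gijswijt, Schrijver, and Tanaka covered larger alphabets [9], and Laurent explained the method through moment matrices [10].

Lai, Tseng, and Yu carried this method over to EA-CWS codes. Their main theorem [11, Theorem 30] asserts the feasibility of a program in four arrays $x,u,v,y$ and the split weight enumerators. Their argument first locates undetectable errors through generalized stabilizer sets. It then counts four kinds of triples in two nested sets, and expands eight matrices using the Terwilliger and Bose–Mesner algebras. The arrays $u$ and $v$ count *mixed* triples, with points taken from both sets. Later SDP bounds [12], [13] concern codes without entanglement assistance and use a different program. We know of no other proof of the theorem.

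In this paper, we show that mixed triples are unnecessary: one may take
$$v=x,\qquad u=y.$$
The reason is that the larger set is a union of cosets of the smaller one, and *any two* of these cosets are at distance at least $d$. Hence $x$ and $y$ already agree in low weights. What remains of the semidefinite part concerns one set at a time, and follows from two identities for sizes of intersections. We need neither generalized stabilizer sets nor any computation in a matrix algebra.

The choice of the two sets is due to [11]. The constraints for a single set are those of [8], [9], and we check them before symmetrizing, in the spirit of [10]. The linear constraints are proved by the standard Pauli expansion [5]–[7], whose pointwise form is developed in [14]. The overlap calculation for CWS codes follows [3] and Nemec and Klappenecker [15]. We prove all of these ingredients below. Our contribution is the choice of feasible point and the shorter argument it allows.

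Two qualifications concern the arXiv text of [11], whose numbering we use.

- For $c>0$, three linear constraints are misprinted, and the literal theorem is false. We prove it with these constraints corrected. The corrections change nothing when $c=0$, and every constraint involving only $x,u,v,y$ is retained for all $c$.
- The mixed counts do not satisfy all the constraints claimed for them in [11, Theorem 26]. Our proof shows that the program is nevertheless feasible.

Section II fixes notation and proves the linear constraints. Section III describes the cosets attached to an EA-CWS code, and Section IV derives the semidefinite constraints. The main theorem is proved in Section V. Section VI, which is not needed for that proof, determines which constraints the mixed counts satisfy. Section VII concludes.

## II. Preliminaries

### A. SDP constraints for quaternary codes

Let $V=\mathbb F_2^2$. The weight $\mathrm{wt}(\alpha)$ of $\alpha\in V^n$ is its number of nonzero coordinates, and the distance between $\alpha$ and $\beta$ is $\mathrm{wt}(\alpha+\beta)$. There are $\gamma_i=3^i\binom ni$ vectors of weight $i$.

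A pair $(\alpha,\beta)$ has *type* $(i,j,t,p)$ if its weights are $i$ and $j$, both vectors are nonzero in exactly $t$ coordinates, and they agree in exactly $p$ of these. In that case $\mathrm{wt}(\alpha+\beta)=i+j-t-p$.

An *array* $x=(x_{i,j}^{t,p})$ assigns a real number to each type, including the types with $i=0$ or $j=0$. We write $x(\alpha,\beta)$ for its value on the type of $(\alpha,\beta)$, and abbreviate $x_{i,0}^{0,0}$ to $x_i$. Define two matrices indexed by $V^n$:
$$R(x)_{\alpha,\beta}=x(\alpha,\beta),\qquad R'(x)_{\alpha,\beta}=x(\alpha+\beta,0)-x(\alpha,\beta).$$

**Definition 1.** An array $x$ is *$m$-admissible* if the following hold.

- (S1) $R(x)$ and $R'(x)$ are positive semidefinite.
- (S2) $x_0=1$ and $\sum_i\gamma_ix_i=m$.
- (S3) $0\le x_{i,j}^{t,p}\le x_i$.
- (S4) $x_{i,j}^{t,p}$ depends only on $t-p$ and the multiset $\{i,\,j,\,i+j-t-p\}$.

For a real function $f$ on $V^n\times V^n$, let $\bar f$ be the array whose value on a type is the mean of $f$ over the pairs of that type.

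### B. Pauli operators

Label the four Pauli matrices by $V$, with $0$ labeling the identity. For $\alpha\in V^m$, let $\sigma_\alpha$ be the corresponding Hermitian tensor product. Then $\sigma_\alpha\sigma_\beta$ equals $\sigma_{\alpha+\beta}$ up to a phase, and
$$\mathrm{Tr}(\sigma_\alpha\sigma_\beta)=2^m\delta_{\alpha,\beta},\qquad \sigma_\alpha\sigma_\beta\sigma_\alpha=\chi(\alpha,\beta)\sigma_\beta,$$
where $\chi(\alpha,\beta)=\pm1$ is a product of signs over the coordinates. If $\mathrm{wt}(\beta)=r$, summing one coordinate at a time gives
$$\sum_{\alpha\in V^m}\chi(\alpha,\beta)z^{\mathrm{wt}(\alpha)}=(1+3z)^{m-r}(1-z)^r=\sum_{i=0}^mK_i(r,m)z^i. \tag{1}$$
The second equality defines the usual quaternary Kravchuk polynomials.

### C. Entanglement-assisted codes and their enumerators

Put $N=n+c$, and write $\tilde\alpha=(\alpha,0)\in V^N$ for $\alpha\in V^n$. Let $P$ be the projector onto a subspace $\mathcal Q\subset\mathbb C^{2^n}\otimes\mathbb C^{2^c}$. An operator $E$ is *detectable* if $PEP$ is a multiple of $P$.

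**Definition 2.** The subspace $\mathcal Q$ is an *$((n,M,d;c))$ EA code* if it has dimension $M$, each of its unit vectors is maximally mixed on the last $c$ qubits, and $d$ is the least weight of an $\alpha\in V^n$ for which $\sigma_{\tilde\alpha}$ is undetectable.

In particular, $d\ge1$. For $\alpha\in V^N$, set
$$a(\alpha)=\frac{\big(\mathrm{Tr}(\sigma_\alpha P)\big)^2}{M^2},\qquad b(\alpha)=\frac{\mathrm{Tr}(\sigma_\alpha P\sigma_\alpha P)}{M}.$$
The *split weight enumerators* $A_{i,j}$ and $B_{i,j}$ are the sums of $a$ and $b$ over the vectors with weight $i$ on the first $n$ coordinates and weight $j$ on the last $c$. We put $A_k=\sum_{i+j=k}A_{i,j}$ and $B_k=\sum_{i+j=k}B_{i,j}$.

**Lemma 3** (Linear constraints). The enumerators of an $((n,M,d;c))$ EA code satisfy the following.

- (L1) $A_{0,0}=B_{0,0}=1$, and $A_{0,j}=0$ for $j\ge1$.
- (L2) $0\le A_{i,j}\le B_{i,j}$. Moreover, $A_{i,0}=B_{i,0}$ for $i<d$, and $A_{d,0}<B_{d,0}$.
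- (L3) For $0\le i\le n$ and $0\le j\le c$,
$$B_{i,j}=\frac M{2^N}\sum_{r,s}K_i(r,n)K_j(s,c)A_{r,s},\qquad \sum_{r,s}(-1)^{r+s}K_i(r,n)K_j(s,c)A_{r,s}\ge0.$$
- (L4) For $0\le k\le N$,
$$B_k=\frac M{2^N}\sum_rK_k(r,N)A_r,\qquad \sum_r(-1)^rK_k(r,N)A_r\ge0.$$
- (L5) $\sum_iB_{i,0}=M2^{n-c}$ and $\sum_{i,j}B_{i,j}=M2^N$.

*Proof.* We have $a(0)=b(0)=1$. The reduction of $P$ to the last $c$ qubits is a multiple of the identity, which gives the rest of (L1).

The number $b(\alpha)-a(\alpha)$ is the variance of the $M$ eigenvalues of $P\sigma_\alpha P$ on $\mathcal Q$. It is nonnegative, and it vanishes exactly when $\sigma_\alpha$ is detectable. This gives (L2).

Let $Y=\sigma_y^{\otimes N}$. The map $E\mapsto YE^{\mathsf T}Y$ multiplies $\sigma_\beta$ by $(-1)^{\mathrm{wt}(\beta)}$ and sends $P$ to a projector $\hat P$. The expansion $P=2^{-N}\sum_\beta\mathrm{Tr}(\sigma_\beta P)\sigma_\beta$ therefore yields
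$$b(\alpha)=\frac M{2^N}\sum_\beta\chi(\alpha,\beta)a(\beta),$$
$$0\le\frac{\mathrm{Tr}(\sigma_\alpha\hat P\sigma_\alpha P)}M=\frac M{2^N}\sum_\beta(-1)^{\mathrm{wt}(\beta)}\chi(\alpha,\beta)a(\beta).$$
By (1), summing these over $\alpha$ of split weight $(i,j)$ gives (L3), and summing over $\alpha$ of total weight $k$ gives (L4).

Finally, (1) at $z=1$ says that $\sum_iK_i(r,m)=4^m\delta_{r,0}$. Thus (L5) follows by summing the identity in (L3) and using (L1). ∎

## III. EA-CWS codes

A stabilizer state on $N$ qubits has projector $|S\rangle\langle S|=2^{-N}\sum_{\beta\in S}\pm\sigma_\beta$. Here $S\subset V^N$ is the subgroup of order $2^N$ that labels its stabilizers. Consequently,
$$|\langle S|\sigma_\beta|S\rangle|=\mathbf 1_S(\beta). \tag{2}$$

**Definition 4.** An EA code is an *EA-CWS code* if it has an orthonormal basis
$$|k\rangle=\sigma_{\tilde\omega_k}|S\rangle,\qquad k=1,\dots,M,$$
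where $|S\rangle$ is a stabilizer state and $\omega_1=0,\omega_2,\dots,\omega_M\in V^n$.

In [11] the word operators $\sigma_{\omega_k}$ are also assumed to commute, which we do not need. Define
$$H=\{\alpha\in V^n:\tilde\alpha\in S\},\qquad T=\bigcup_{k=1}^M(\omega_k+H).$$
These are the isotropic subgroup $S_I$ and the set $WS_I$ of [11], with phases removed.

**Lemma 5.** Let $\mathcal Q$ be an $((n,M,d;c))$ EA-CWS code.

1. For $k\ne l$, the cosets $\omega_k+H$ and $\omega_l+H$ are at distance at least $d$. In particular, $|T|=M|H|$.
2. For every $\alpha\in V^n$, we have $b(\tilde\alpha)=|T\cap(T+\alpha)|/|T|$.

*Proof.* By (2),
$$|\langle k|\sigma_{\tilde\alpha}|l\rangle|^2=\mathbf 1_H(\alpha+\omega_k+\omega_l)=\frac{|(\omega_k+H)\cap(\omega_l+H+\alpha)|}{|H|}. \tag{3}$$
If $k\neq l$ and $\alpha$ is a difference of vectors in the two cosets, then $P\sigma_{\tilde\alpha}P$ has a nonzero off-diagonal entry. So $\sigma_{\tilde\alpha}$ is undetectable, and $\mathrm{wt}(\alpha)\ge d$. This proves 1).

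Summing (3) over all $k$ and $l$ now gives $Mb(\tilde\alpha)=|T\cap(T+\alpha)|/|H|$, which is 2). ∎

## IV. Semidefinite constraints for EA-CWS codes

For a nonempty set $C\subset V^n$, write $C_\alpha=C+\alpha$ and define
$$f_C(\alpha,\beta)=\frac{|C\cap C_\alpha\cap C_\beta|}{|C|}.$$

**Lemma 6.** The array $\bar f_C$ is $|C|$-admissible.

*Proof.* Write $f=f_C$. Since $|C\cap C_{\alpha+\beta}|=|C_\alpha\cap C_\beta|$, we have
$$\begin{aligned}|C|\,f(\alpha,\beta)&=\big|(C_\alpha\cap C)\cap(C_\beta\cap C)\big|,\\ |C|\,\big(f(\alpha+\beta,0)-f(\alpha,\beta)\big)&=\big|(C_\alpha\setminus C)\cap(C_\beta\setminus C)\big|.\end{aligned} \tag{4}$$
Both right-hand sides are Gram matrices of indicator vectors, so they are positive semidefinite. The definition also gives
$$f(0,0)=1,\qquad \sum_\alpha f(\alpha,0)=|C|,\qquad 0\le f(\alpha,\beta)\le f(\alpha,0), \tag{5}$$
$$f(\alpha,\beta)=f(\beta,\alpha)=f(\alpha,\alpha+\beta), \tag{6}$$
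where the last equality comes from translating by $\alpha$.

Let $\mathcal G$ be generated by the permutations of the coordinates and the permutations of the three nonzero symbols in any one coordinate. Its elements are linear maps of $V^n$. Its orbits on pairs are the types. Indeed, a type records how many coordinates have each of the forms $(0,0)$, $(e,0)$, $(0,e)$, $(e,e)$, $(e,e')$, with $e\ne e'$ nonzero. Hence
$$\bar f(\alpha,\beta)=\frac1{|\mathcal G|}\sum_{g\in\mathcal G}f(g\alpha,g\beta).$$
Thus $|C|R(\bar f)$ and $|C|R'(\bar f)$ are averages of the matrices in (4), with rows and columns permuted simultaneously. This proves (S1).

Relations (5) and (6) also pass to $\bar f$, and (5) gives (S2) and (S3). By (6), the value of $\bar f$ is unchanged when the triple $(\alpha,\beta,\alpha+\beta)$ is reordered. Reordering permutes the three weights and preserves the number $t-p$ of coordinates in which all three vectors are nonzero. These four numbers determine the type, so (S4) follows. ∎

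The next lemma lets us do without mixed triples.

**Lemma 7.** For an $((n,M,d;c))$ EA-CWS code, $f_H(\alpha,\beta)\le f_T(\alpha,\beta)$. Equality holds if $\alpha$ and $\beta$ both have weight less than $d$.

*Proof.* If $\alpha,\beta\in H$, both sides equal $1$. Otherwise we may assume that $\alpha\notin H$, and the left side is $0$. If in addition $\mathrm{wt}(\alpha)<d$, then $T\cap(T+\alpha)=\emptyset$ by part 1) of Lemma 5, so the right side is $0$ too. ∎

## V. Linear and semidefinite programming for EA-CWS codes

We can now prove the main theorem.

**Theorem 8** (SDP for EA-CWS codes). Let $\mathcal Q$ be an $((n,M,d;c))$ EA-CWS code. Then $|H|=2^{n-c}$ and $|T|=M2^{n-c}$, and there are arrays $x,u,v,y$ and numbers $A_{i,j},B_{i,j}$ with the following properties.

- (P1) $x$ and $v$ are $|H|$-admissible, and $u$ and $y$ are $|T|$-admissible.
- (P2) $x\le u\le My$ and $x\le v\le My$ entrywise.
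- (P3) $v_{i,j}^{t,p}=x_{i,j}^{t,p}$ if $i<d$ or $j<d$, and $u_{i,j}^{t,p}=x_{i,j}^{t,p}$ if $i<d$ and $j<d$.
- (P4) The numbers $A_{i,j},B_{i,j}$ satisfy (L1)–(L5).
- (P5) $\gamma_iy_i=B_{i,0}$ for $0\le i\le n$.

Moreover, one may require $v=x$ and $u=y$.

*Proof.* Take the split weight enumerators of $\mathcal Q$, and set
$$x=v=\bar f_H,\qquad u=y=\bar f_T.$$
Lemma 6 gives (P1). Lemma 7 gives (P2) and (P3), since $0\le y\le My$. Lemma 3 gives (P4). Summing part 2) of Lemma 5 over the vectors of weight $i$ gives (P5). Finally,
$$M|H|=|T|=\sum_i\gamma_iy_i=\sum_iB_{i,0}=M2^{n-c}.\qquad∎$$

The constraints depend only on $n,M,d,c$. If they have no solution, then no EA-CWS code has these parameters.

**Remark 9.** Theorem 8 matches [11, Theorem 30] as follows.

- Up to positive factors, the eight expressions in [11, Lemma 24] are $R$ and $R'$ applied to $x,u,v,y$. So (P1) consists of items 1)–3) and 7)–9) of [11, Theorem 26].
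- (P2) is item 4) of that theorem, and (P3) consists of items 5) and 6).
- (P4) covers [11, Lemma 15]. Item 6) there writes the two sums in (L5) as $|T|$ and $|\bigcup_k(\tilde\omega_k+S)|$. The latter equals $M2^N$, because $\omega_k+\omega_l\notin H$ for $k\ne l$.

We have made three corrections, none of which has any effect when $c=0$. Items 7) and 8) of [11, Lemma 15] have $n$ where (L4) has $N$. Also, [11, Theorem 30] has $\sum_{r+s=i}B_{r,s}$ where (P5) has $B_{i,0}$, although $B_{i,0}$ is the quantity identified in [11, Lemma 14]. The next two examples show that the printed forms fail.

**Example 10.** Giving one qubit of the five-qubit code to the receiver produces a $((4,2,3;1))$ EA-CWS code. Its nonzero $A_k$ are $A_0=1$ and $A_4=15$. With $n$ in place of $N$, the identity in (L4) at $k=0$ would read $1=2$. The inequality at $k=1$ would read $12-60\ge0$.

**Example 11.** An unencoded qubit together with one shared entangled pair is a $((2,2,1;1))$ EA-CWS code. Suppose that (P1)–(P4) had a solution for these parameters with $\gamma_iy_i=\sum_{r+s=i}B_{r,s}$ for $i=0,1,2$. Then (S2) and (L5) would force $B_{0,1}+B_{1,1}=0$.

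On the other hand, (L1) and (L3) give
$$B_{1,0}=A_{1,0}+A_{1,1},\qquad B_{1,1}+2B_{0,1}=6+3A_{1,0}-A_{1,1}.$$
Eliminating $A_{1,0}$ and using $A_{1,1}\le B_{1,1}$, we obtain
$$5(B_{0,1}+B_{1,1})\ge6+3(B_{1,0}+B_{0,1})=6+18y_1>0.$$
So the printed equality would exclude a code that exists.

## VI. Mixed triple counts for nested sets

Theorem 26 of [11] is stated for specific triple counts attached to nested sets, which need not come from a CWS code. For completeness, we prove its valid assertions in that generality and show that the others fail.

For $X,C\subset V^n$, let
$$F_{X,C}(\alpha,\beta)=|X\cap(C+\alpha)\cap(C+\beta)|.$$
This counts the triples $(z,z+\alpha,z+\beta)$ in $X\times C\times C$. For $\emptyset\ne T_1\subset T_2\subset V^n$, the arrays defined in [11] are therefore
$$x=\bar f_{T_1},\qquad u^*=\frac{\bar F_{T_1,T_2}}{|T_1|},\qquad v^*=\frac{\bar F_{T_2,T_1}}{|T_1|},\qquad y=\bar f_{T_2}.$$
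Lemma 6 already shows that $x$ is $|T_1|$-admissible and $y$ is $|T_2|$-admissible.

**Proposition 12.** Let $\emptyset\ne T_1\subset T_2\subset V^n$ and $d\ge1$.

1. For $X,C\in\{T_1,T_2\}$, the matrices $R(\bar F_{X,C})$ and $R(\bar F_{V^n\setminus X,C})$ are positive semidefinite. The second has entries $\bar F_{C,C}(\alpha+\beta,0)-\bar F_{X,C}(\alpha,\beta)$.
2. The array $u^*$ satisfies (S3), and (S2) with $m=|T_2|$. The array $v^*$ satisfies (S2) with $m=|T_1|$. Both lie between $x$ and $(|T_2|/|T_1|)\,y$.
3. The arrays $x,u^*,v^*$ satisfy (P3) if and only if every vector of $T_1$ is at distance at least $d$ from every vector of $T_2\setminus T_1$.
4. If $T_1\ne T_2$, then $v^*$ violates both (S3) and (S4).

*Proof.* For any $X$, the function $F_{X,C}$ is the Gram matrix of the indicators of the sets $X\cap(C+\alpha)$. Also,
$$F_{X,C}(\alpha,\beta)+F_{V^n\setminus X,C}(\alpha,\beta)=F_{C,C}(\alpha+\beta,0).$$
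Averaging over $\mathcal G$ gives 1).

The function $F_{X,C}$ is increasing in both sets, and
$$F_{X,C}(0,0)=|X\cap C|,\qquad \sum_\alpha F_{X,C}(\alpha,0)=|X\cap C|\,|C|.$$
If $X\subset C$, then $F_{X,C}(\alpha,\beta)\le F_{X,C}(\alpha,0)$. These facts give 2).

Under the distance condition in 3), every $\alpha$ of weight less than $d$ satisfies
$$T_2\cap(T_1+\alpha)=T_1\cap(T_1+\alpha)=T_1\cap(T_2+\alpha),$$
and (P3) follows. Conversely, $|T_1|\gamma_i(u_i^*-x_i)$ counts the pairs in $T_1\times(T_2\setminus T_1)$ at distance $i$, so (P3) implies the distance condition.

Finally, $\sum_\alpha F_{T_2,T_1}(\alpha,\alpha)=|T_1||T_2|$. If $T_1\neq T_2$, it follows that
$$\sum_i\gamma_i\,(v^*)_{i,i}^{i,i}=|T_2|>|T_1|=\sum_i\gamma_iv_i^*.$$
Each of (S3) and (S4) would imply $(v^*)_{i,i}^{i,i}\le v_i^*$ for all $i$. This proves 4). ∎

The only assertion left is (S4) for $u^*$, and it can also fail. Take $T_1=\{0\}$ and $T_2=\{0,\alpha,\beta\}$, where $\alpha$ and $\beta$ have weight one and different supports. Then $(u^*)_{1,1}^{0,0}>0=(u^*)_{1,2}^{1,1}$.

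**Remark 13.** Up to positive factors, the matrices in part 1) are the eight sums of rank-one matrices defined in [11, Section V]. The two complementary mixed matrices have entries proportional to
$$\frac{|T_2|}{|T_1|}\,y(\alpha+\beta,0)-u^*(\alpha,\beta)\qquad\text{and}\qquad x(\alpha+\beta,0)-v^*(\alpha,\beta).$$
These differ from the formulas in [11, Lemma 24]. Theorem 8 holds whichever version is imposed. Indeed, on substituting $y$ for $u^*$ and $x$ for $v^*$, with $|T_2|/|T_1|=M$, they become $MR'(y)+(M-1)R(y)$ and $R'(x)$. Both are positive semidefinite.

## VII. Conclusions

We have proved that every EA-CWS qubit code gives a feasible point of the program of Lai, Tseng, and Yu, with three linear constraints corrected when $c>0$. The semidefinite part uses only the overlap formula (3) and the two Gram identities (4).

The proof also shows that $u$ and $v$ can be removed from the program by setting $u=y$ and $v=x$. This halves the number of triple variables and of semidefinite constraints, and the resulting bound is at least as strong. We have not recomputed the numerical tables of [11], and we do not know whether the smaller program ever gives a strictly better bound.
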